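\documentclass{lmcs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\hyltl}{\mathrm{HyperLTL}}
\newcommand{\so}{\mathrm{Hyper^2LTL}}
\newcommand{\sofor}{\mathrm{Hyper^2LTL_{forest}}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Cnt}{\mathrm{Cnt}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Bel}{\mathrm{Bel}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\ca}{\mathrm{ca}}
\newcommand{\sa}{\mathrm{sa}}
\newcommand{\spine}{\mathrm{sp}}
\newcommand{\cmp}{\mathrm{cmp}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\sem}[1]{[\![#1]\!]}

\begin{document}

\title[Second-order HyperLTL over Definable Forests]{Decidable Model-Checking for Second-order HyperLTL with Countable Sets over Definable Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We show that model-checking second-order HyperLTL is decidable if set quantifiers range over countable sets and the traces in their scope are compared with each other only by a definable forest order, i.e., a preorder in which the ancestors of each element form a chain. The forest may be uncountable and ill-founded, and it may depend on traces quantified further out. Neither quantifier alternation nor the finite transition system is restricted.

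The underlying theorem is that monadic second-order logic over countable sets effectively preserves $\omega$-regularity on all $\omega$-automatic forests, and so on all $\omega$-automatic linear orders.

We also prove two classifications. With arbitrary sets, and tests for finiteness and countability, an $\omega$-automatic forest has a decidable monadic theory if and only if its elements take only countably many positions relative to each countable subset. This condition is itself decidable. With countable sets, monadic logic is decidable on the $\omega$-automatic graphs that omit a finite induced subgraph~$H$ if and only if $H$ is an induced subgraph of the four-vertex path.
\end{abstract}

\maketitle

\section{Introduction}

Hyperproperties~\cite{CS10} describe how the executions of a system relate to each other. Their best-known specification language, $\hyltl$~\cite{CFKMRS14}, has a decidable model-checking problem because, over a finite transition system, each of its formulas defines an $\omega$-regular relation on traces~\cite{FRS15}. To express properties like common knowledge, Beutner et al.~\cite{BFFM23} added quantifiers over \emph{sets} of traces, which gives the logic~$\so$. With algorithms in mind, they also proposed two fragments. In the first, sets must be minimal or maximal for a guard. In the second, they must be least fixed points.

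Frenkel, Regaud, and Zimmermann~\cite{FRZ26} proved that both fragments are far from decidable. Model-checking is equivalent to truth in third-order arithmetic for the full logic and the first fragment, and to truth in second-order arithmetic for the second. So the problem stays hard even if a set quantifier has only one set to choose from. Their proofs build addition and multiplication by comparing the members of a set in several independent ways.

Other second-order properties use just one comparison. Suppose that a formula~$\pi\preceq\pi'$ ranks the executions of a system by a total preorder. This ranking is induced by a real-valued cost function if and only if it has a countable dense subset~\cite{Deb54}. Writing $X_d$ for the traces of the system, this reads
\[
\exists\text{ countable }X\subseteq X_d.\ \forall\pi,\pi'\in X_d.\ \pi\prec\pi'\rightarrow\exists\pi''\in X.\ \pi\preceq\pi''\preceq\pi'.
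\]
On the set of all traces, the lexicographic order satisfies the formula. The order that first compares the entire public parts of two traces, and then their secret parts, does not. Since every countable ranking satisfies the formula, one cannot evaluate it by passing to finite or ultimately periodic traces.

This suggests a question: how may the members of a quantified set be compared, if model-checking is to remain decidable?

\subsection{Forests of Traces}
A \emph{forest} is a preorder in which any two ancestors of an element are comparable. Every ranking is a forest. So are the indistinguishability relation of an agent and the prefix order on finite and infinite executions. A hierarchy of agents with equivalences ${\sim_1}\supseteq\cdots\supseteq{\sim_n}$ also gives one: let $(i,\pi)\preceq(j,\pi')$ if $i\le j$ and $\pi\sim_i\pi'$.

For the prefix order, quantification over countable sets is decidable by Rabin's theorem~\cite{Rab69}. A forest defined by an arbitrary formula, however, need not resemble the prefix order. Comparing two traces may require reading both to the end, chains may be dense and nonseparable, and an element may have uncountably many children. Such forests are known as \emph{$\omega$-automatic} forests.

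\subsection{Our Contributions}
Our main result (Theorem~\ref{thm:main}) concerns any family of forests that is presented by B\"uchi automata reading an infinite word as a parameter. For each sentence of monadic second-order logic (MSO) with quantifiers over countable sets, the parameters whose forest satisfies the sentence form an effectively $\omega$-regular language.

Hence, such quantifiers can be eliminated by automata, just like trace quantifiers, and the two kinds can be nested. We obtain a fragment~$\sofor$ that contains $\hyltl$, allows any number of alternations of set quantifiers, and has a decidable model-checking problem on all finite transition systems (Theorem~\ref{thm:mc}).

We then examine both restrictions. For \emph{arbitrary} sets, with tests for finiteness and countability, we determine exactly which $\omega$-automatic forests have a decidable theory. We call them narrow, and narrowness is decidable (Theorem~\ref{thm:full}). For comparison \emph{graphs} with one forbidden induced subgraph~$H$, quantification over countable sets is decidable exactly if $H$ is an induced subgraph of the four-vertex path (Theorem~\ref{thm:graphs}). Table~\ref{tab} gives an overview.

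\begin{table}[h]
\centering\small
\caption{Model-checking with set quantifiers. Our results are in bold.}
\label{tab}
\begin{tabular}{lll}
Comparison of traces & Sets & Model-checking\\
\midrule
unrestricted & arbitrary, or minimal/maximal & third-order arithmetic~\cite{FRZ26}\\
unrestricted & least fixed points & second-order arithmetic~\cite{FRZ26}\\
definable forest & countable & \textbf{decidable} (Thm.~\ref{thm:mc})\\
narrow definable forest & arbitrary & \textbf{decidable} (Thm.~\ref{thm:mc})\\
any other definable forest & arbitrary, with both tests & \textbf{undecidable} (Thm.~\ref{thm:full})\\
\end{tabular}
\end{table}

\subsection{Outline}
Section~\ref{sec:prel} contains the definitions. The proof of the main result cuts a forest along a countable subset. The resulting parts sit on the branches of a countable tree, and Sections~\ref{sec:rank} and~\ref{sec:trees} supply the tools for evaluating formulas on that tree. The parts may still be uncountable, so they are cut again. In Section~\ref{sec:forests}, we show that this process ends after a computable number of rounds. Section~\ref{sec:mc} treats model-checking and the two classifications. Related work and open questions follow in Sections~\ref{sec:rel} and~\ref{sec:conc}.

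\section{Preliminaries}\label{sec:prel}

\subsection{Regular Relations}
Words are over finite alphabets and are infinite unless stated otherwise. Two words are \emph{ultimately equal} if they differ in finitely many positions. A word~$x$ is a \emph{limit} of a set~$E$ if every prefix of $x$ is a prefix of a word in $E$.

A relation on words is \emph{regular} if a B\"uchi automaton accepts it, reading the components synchronously. Finite words are padded with a blank symbol. Regular relations are closed under Boolean operations and under quantification over words, positions, and sets of positions. They are accepted by deterministic parity automata, and their emptiness is decidable~\cite{Tho97}. Whenever we claim that a relation is regular, we mean that an automaton for it can be computed from the given data.

A \emph{regular family}~$(M_z)$ of structures is indexed by a regular set of words~$z$, the parameters. The elements of $M_z$ are words, and the conditions $x\in M_z$ and $\bar x\in R^{M_z}$, for each relation symbol~$R$, are regular in $(z,x)$ and $(z,\bar x)$. Without parameters, we speak of a regular, or $\omega$-automatic, structure.

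\begin{prop}[\cite{KRB08}]\label{prop:count}
For a regular family of equivalence relations, the set of parameters with finitely many classes and the set of parameters with countably many classes are regular.
\end{prop}

\subsection{Forests}
A \emph{forest} is a set~$M$ with finitely many unary predicates and a preorder~$\preceq$ such that $\{y\mid y\preceq x\}$ is totally preordered for each $x$. If $y\preceq x$, then $y$ is an \emph{ancestor} of $x$ and $x$ is a \emph{descendant} of $y$. We write $y\approx x$ if also $x\preceq y$, and $y\prec x$ otherwise. Every subset~$Z$ of a forest is a forest. Having a common ancestor in $Z$ is an equivalence relation on $Z$. Its classes are the \emph{components} of $Z$, and elements of different components are incomparable.

Let $\ca(p,q)$ be the set of common ancestors of $p$ and $q$. For fixed $p$, these sets are linearly ordered by inclusion. The \emph{cones} over a set~$F\subseteq M$ are the following sets, for $p,q\in F$:
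\begin{align*}
\Sub(p)&=\{x\mid p\preceq x\},\\
\Bel(p,q)&=\{x\mid r\prec x\text{ for all }r\in\ca(p,q)\},\\
\Dir(p,q)&=\{x\mid r\preceq x\text{ for some }r\text{ with }r\preceq p\text{ and }r\not\preceq q\}.
\end{align*}
We write $x\equiv_F y$ if $x$ and $y$ lie in the same cones over $F$. Intuitively, they then have the same position relative to $F$. A forest is \emph{narrow} if $\equiv_D$ has countably many classes for every countable~$D$. Countable forests are narrow, as are equivalence relations and finite hierarchies of them. The lexicographic order on $\{0,1\}^\omega$ is not.

We equip MSO with atomic formulas $\Fin(X)$ and $\Cnt(X)$, stating that $X$ is finite and that $X$ is (at most) countable. In the \emph{full semantics}, set variables range over all subsets. In the \emph{countable semantics}, they range over the countable subsets. Element variables range over the whole structure in both. In the countable semantics, narrowness is expressed by
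\begin{equation}\label{eq:narrow}
\forall D.\ \exists Y.\ \forall x.\ \exists y\in Y.\ x\equiv_D y.
\end{equation}
The \emph{$h$-type} of a tuple in a structure is the set of formulas of quantifier depth at most $h$ that it satisfies. The number of $h$-types is computably bounded.

We use the following form of Rabin's coding of sets of branches~\cite{Rab69}.

\begin{lem}\label{lem:code}
Consider a finitely branching tree of height~$\omega$ without leaves. For node sets $R$ and $Y$, where $Y$ contains exactly one child of each node, let $[R,Y]$ be the set of branches that visit a node in $R$ and afterwards stay in $Y$. The sets~$[R,Y]$ are exactly the countable sets of branches, and those with finite $R$ are exactly the finite ones.
\end{lem}

\begin{proof}
Each node in $R$ yields one branch. Conversely, given distinct branches $\beta_0,\beta_1,\ldots$, pick $r_i$ on $\beta_i$ but on no earlier branch. The suffixes of the $\beta_i$ starting at the $r_i$ are disjoint, so $Y$ can follow all of them.
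\end{proof}

\subsection{\texorpdfstring{$\so$}{Second-order HyperLTL} and Its Forest Fragment}
A trace is a word over $2^{\mathrm{AP}}$, for a finite nonempty set~$\mathrm{AP}$ of propositions. Quantifier-free formulas are built from atoms~$\mathtt p_\pi$ by Boolean connectives and the operators next and until, and are evaluated synchronously on the traces assigned to the variables~$\pi$. The logic~$\so$ adds quantifiers $\exists\pi\in X$ and $\exists X$, where $X$ ranges over arbitrary sets of traces. The variable~$X_a$ denotes the set of all traces, and $X_d$ the set of traces of the system. We allow Boolean connectives, but no temporal operators, above quantifiers. \emph{Model-checking} asks whether a given finite transition system satisfies a given sentence, and \emph{finite-state satisfiability} asks whether some such system does. See~\cite{FRZ26} for details.

The fragment~$\sofor$ is generated from the quantifier-free formulas by Boolean connectives, by trace quantifiers over $X_a$ and $X_d$, and by the following rule. Let $\delta(\pi)$, $\rho(\pi,\pi')$, and $\chi_1(\pi),\ldots,\chi_n(\pi)$ be in the fragment. They may have further free trace variables, which act as parameters. They define a structure~$M$ with universe~$\delta$, binary relation~$\rho$, and unary predicates~$\chi_i$. For each MSO sentence~$\Phi$, the fragment contains two \emph{blocks}, which state respectively that
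\begin{itemize}
\item $M$ is a forest and satisfies $\Phi$ in the countable semantics, and
\item $M$ is a narrow forest and satisfies $\Phi$ in the full semantics.
\end{itemize}
Thus, the traces quantified by $\Phi$ are compared with each other by $\rho$ and equality only, but may be compared with the parameters in any way. With extra propositions, the elements of $M$ can encode tuples of traces or traces with a marked position.

Blocks abbreviate $\so$ formulas. One substitutes $\rho$ and the $\chi_i$ into $\Phi$, the forest axioms, and~\eqref{eq:narrow}, and relativizes all quantifiers to $\delta$. To express $\Fin$ and $\Cnt$, apply Lemma~\ref{lem:code} to the tree of finite words over $2^{\mathrm{AP}}$. Here a node~$u$ is represented by the trace~$u\{\mathtt p\}\emptyset^\omega$, and a set of nodes is finite if its lengths are bounded.

\subsection{Composition}
Let a forest~$M$ be partitioned into nonempty parts~$(Z_i)_{i\in I}$. Let $S$ be a unary predicate on $M$ and $\lhd$ a relation on $I$. We call $M$ the \emph{sum} of the parts if, for all $x\in Z_i$ and $y\in Z_j$ with $i\ne j$,
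\[
x\preceq y\quad\Longleftrightarrow\quad x\in S\text{ and }i\lhd j.
\]
The next lemma is an instance of Shelah's composition method~\cite{She75}. We include the proof to cover the countable semantics.

\begin{lem}\label{lem:sum}
Fix either semantics. From a sentence~$\varphi$, one can compute sentences $\psi_1,\ldots,\psi_n$ and $\varphi^*$ such that a sum satisfies $\varphi$ if and only if $(I,\lhd,Q_1,\ldots,Q_n)\models\varphi^*$, where $Q_j=\{i\mid (Z_i,S\cap Z_i)\models\psi_j\}$.
\end{lem}

\begin{proof}
Replace elements by singletons and use induction on formulas, restricting free set variables to each part. An inclusion holds if it holds in all parts. A set is finite (countable) if it is so in each part and meets finitely (countably) many parts. An element of $X$ is an ancestor of one of $Y$ if this happens within a part, or if $X\cap S$ meets $Z_i$ and $Y$ meets $Z_j$ for some distinct $i\lhd j$. Boolean connectives are immediate.

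For $\exists Y.\,\varphi$, we may assume that the formulas~$\psi_j$ for $\varphi$ are exclusive and exhaustive, and that each decides whether $Y$ is empty. In the full semantics, $\exists Y.\,\varphi$ holds if and only if $I$ has a partition~$(Q_j)$ that satisfies $\varphi^*$ and such that all parts indexed by $Q_j$ satisfy $\exists Y.\,\psi_j$. In the countable semantics, $Q_j$ must in addition be countable whenever $\psi_j$ asserts $Y\neq\emptyset$. Only these $Q_j$ need to be quantified, because each remaining index is placed according to the unique $\psi_j$ that holds for $Y=\emptyset$.
\end{proof}

A regular family~$(M_z)$ is \emph{evaluable}, in a given semantics, if $\{z\mid M_z\models\varphi\}$ is regular for every sentence~$\varphi$.

\begin{lem}\label{lem:flat}
Let $(M_z)$ be a regular family of forests and fix either semantics. The family is evaluable in each of the following cases.
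\begin{enumerate}
\item In each $M_z$, all elements are $\approx$-equivalent.
\item The family that assigns to $(z,y)$ the component of $y$ in $M_z$ is evaluable.
\end{enumerate}
\end{lem}

\begin{proof}
On a set with unary predicates only, each sentence is effectively a Boolean combination of statements that a cell of the predicates has at least $n$ elements, is finite, or is countable. Indeed, a set quantifier splits each cell in two, and the possible outcomes are determined by such statements with doubled thresholds. The first case now follows from Proposition~\ref{prop:count}. In the second case, apply Lemma~\ref{lem:sum} with empty $\lhd$, and use Proposition~\ref{prop:count} to count the components in each cell.
\end{proof}

\section{The Rank of Definable Sets in Trees}\label{sec:rank}

When words are cut at a position, a regular relation becomes a bounded union of products, one for each state. In this section, we show that MSO-definable sets in trees inherit this property.

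From now on, a \emph{tree} has a root, and each node has finitely many ancestors and at most 32 children. Its vocabulary consists of the ancestor order~$\preceq$, unary predicates that include a numbering of siblings, and the depth-first order~$<$. In this linear order, a node precedes its descendants and siblings are ordered by number. The subtree~$T_v$ at a node~$v$ is an interval of $<$. Trees are countable and define $\Fin$ by K\H{o}nig's lemma, so MSO has its usual meaning here. We use three classical facts.
\begin{description}
\item[(F1)] An MSO formula over a disjoint union~$\fA\uplus\fB$ is effectively equivalent to a finite disjunction of conjunctions of a formula over $\fA$ and a formula over $\fB$. The same holds for first-order formulas~\cite{Mak04}.
\item[(F2)] If two trees with a marked leaf have the same $k$-type, then so do the trees obtained by substituting the same tree for that leaf~\cite{Mak04}.
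\item[(F3)] On trees, each MSO sentence is effectively equivalent to a formula of the modal $\mu$-calculus evaluated at the root~\cite{Niw88,EJ91}.
\end{description}

A relation~$R\subseteq(A\times B)^j$ has \emph{rank} at most $s$ if it is a union of $s$ \emph{rectangles}~$P\times Q$, where $P\subseteq A^j$ and $Q\subseteq B^j$. An \emph{$s$-product tree} is a tree whose nodes lie in a set~$A\times B$, together with representations of its node set and of its relations as unions of $s$ rectangles. The sides of these rectangles turn $A$ and $B$ into structures $\fA$ and $\fB$.

\begin{prop}\label{prop:rank}
From $s$ and a sentence~$\varphi$, one can compute $r$ such that $\{v\mid T_v\models\varphi\}$ has rank at most $r$ in every $s$-product tree~$T$.
\end{prop}

The proof is by induction on the information needed to compare two nodes. Let $\cmp(u,v)$ be $-1$, $0$, or $1$ according to whether $u<v$, $u=v$, or $u>v$. A \emph{palette} is a pair of maps $f$ on $A^2$ and $g$ on $B^2$ such that $f(a,a')$ and $g(b,b')$ determine $\cmp((a,b),(a',b'))$ for all nodes. The \emph{weight} of a nonempty rectangle~$P\times Q\subseteq A\times B$ is $|f(P^2)|+|g(Q^2)|$, and the empty rectangle has weight~$0$. A product tree has weight at most $m$ if, for some palette, all rectangles representing its node set do. Every $s$-product tree has weight at most $2\cdot4^s$: let $f(a,a')$ record which sides of the rectangles for $<$ contain $(a,a')$ and which contain $(a',a)$, and define $g$ likewise.

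Consider the following statements, in which the algorithms are uniform in $m$.
\begin{description}
\item[(R$_m$)] Proposition~\ref{prop:rank} holds for trees of weight at most $m$.
\item[(S$_m$)] From $s$ and $\varphi$, one can compute an MSO sentence~$\varphi'$ such that an $s$-product tree of weight at most $m$ satisfies $\varphi$ if and only if $\fA\uplus\fB\models\varphi'$.
\end{description}
No tree has weight~$0$. So it suffices to show that (R$_m$) implies (S$_m$) and that (S$_{m-1}$) implies (R$_m$).

\begin{lem}\label{lem:RS}
\emph{(R$_m$)} implies \emph{(S$_m$)}.
\end{lem}

\begin{proof}
By (F3), it suffices to treat $\mu$-calculus formulas~$\theta$. By induction on $\theta$, we construct for each $r$ an MSO formula over $\fA\uplus\fB$ that defines $\sem\theta$, provided that each free variable of $\theta$ is given by the sides of $r$ rectangles. Predicates, Boolean connectives, and modalities are first-order definable, and greatest fixed points are dual to least ones.

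Consider $\mu Y.\theta$. Adding the free variables as predicates gives a $\max(s,r)$-product tree of weight at most $m$. Membership of $v$ in $\sem{\mu Y.\theta}$ is an MSO property of its subtree. So, by (R$_m$), this set has rank at most some computable $r'$. The least fixed point is the smallest $Y$ with $\sem\theta\subseteq Y$. It is therefore the intersection of all such $Y$ of rank at most $r'$. This intersection is definable by the induction hypothesis for $\max(r,r')$.
\end{proof}

The weight drops on any interval that can be moved off itself by changing either coordinate alone.

\begin{lem}\label{lem:drop}
Fix $s$, and let $J(\bar p,\bar q)$ be a set of nodes defined by a first-order formula over $\fA\uplus\fB$ with parameters $\bar p$ from $A$ and $\bar q$ from $B$. One can compute a number~$h$ and a finite decomposition $J(\bar p,\bar q)=\bigcup_e P_e(\bar p)\times Q_e(\bar q)$, with sides first-order definable in $\fA$ and $\fB$, such that the following holds in all $s$-product trees of weight at most $m$.

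Suppose that $\bar p_0,\bar p_1$ have the same $h$-type, and so do $\bar q_0,\bar q_1$. Let $J_{ij}=J(\bar p_i,\bar q_j)$. If $J_{00}$, $J_{01}$, and $J_{10}$ are intervals of $<$, and $J_{00}$ is disjoint from the other two, then all $P_e(\bar p_0)\times Q_e(\bar q_0)$ have weight less than $m$.
\end{lem}

\begin{proof}
Take the decomposition given by (F1), and intersect it side by side with the rectangles of the node set. Choose $h$ such that the $h$-types determine which sides are empty.

Fix $e$, and put $P_i=P_e(\bar p_i)$ and $Q_j=Q_e(\bar q_j)$. Assume that $P_0\times Q_0$ has weight~$m$. Then all four sides are nonempty, so we can pick $a_i\in P_i$ and $b_j\in Q_j$. The four rectangles~$P_i\times Q_j$ lie in one rectangle of nodes, of weight at most $m$. Hence there are $a,a'\in P_0$ with $f(a,a')=f(a_0,a_1)$ and $b,b'\in Q_0$ with $g(b,b')=g(b_0,b_1)$.

The function~$\cmp$ has a constant value~$\varepsilon\neq0$ on $J_{00}\times J_{01}$, and a constant value~$\delta\ne0$ on $J_{00}\times J_{10}$. Replacing $a_0,a_1$ by $a,a'$ shows
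\[
\cmp((a_0,b_0),(a_1,b_1))=\varepsilon\quad\text{and}\quad\cmp((a_0,b_1),(a_1,b_0))=-\varepsilon.
\]
Replacing $b_0,b_1$ by $b,b'$ instead shows
\[
\cmp((a_0,b_0),(a_1,b_1))=\delta\quad\text{and}\quad\cmp((a_1,b_0),(a_0,b_1))=-\delta.
\]
The equations on the left give $\varepsilon=\delta$, and those on the right give $\varepsilon=-\delta$, a contradiction.
\end{proof}

\begin{lem}
\emph{(S$_{m-1}$)} implies \emph{(R$_m$)}.
\end{lem}

\begin{proof}
Let $\varphi$ have quantifier depth~$k$. Fix one rectangle of the node set, and consider the matrix whose entry at $(a,b)$ is the truth value of $\varphi$ in $T_{(a,b)}$. It suffices to compute a bound on the number of distinct rows.

Given $2^n$ distinct rows, repeat the following for $i=1,\ldots,n$. Choose a column~$b_i$ on which the remaining rows do not all agree, keep the larger of the two groups, and choose $a_i$ from the other. The $a_i$ are distinct, as are the $b_i$. Put $v_{ij}=(a_i,b_j)$. For $i>j$, the entries at $v_{ij}$ and $v_{jj}$ differ.

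Let $h$ be large enough for the applications of Lemma~\ref{lem:drop} and (F1) below. These involve finitely many formulas, all computable from $s$, $m$, and $\varphi$. If $n$ exceeds a computable bound, Ramsey's theorem yields six indices, which we rename to $1,\ldots,6$, with these properties: all $(a_i,a_j)$ with $i<j$ have the same $h$-type, all $(b_i,b_j)$ with $i<j$ have the same $h$-type, and all diagonal entries agree. The entry at $v_{43}$ then differs from those at $v_{33}$ and $v_{44}$. So,
\begin{equation}\label{eq:block}
\text{the submatrix on }\{3,4\}^2\text{ has a nonconstant row and a nonconstant column.}
\end{equation}
Both~\eqref{eq:block} and the equality of types survive transposing the array and reversing the order of its rows or of its columns. Also, whether $v_{ij}\preceq v_{i'j'}$ depends only on the signs of $i-i'$ and $j-j'$.

\emph{Case 1: all rows and all columns are antichains.} The subtree at $v_{ij}$ is an interval defined from $a_i$ and $b_j$. It is disjoint from the other subtrees in its row and in its column. By Lemma~\ref{lem:drop}, it is an $s'$-product tree of weight at most $m-1$, for a computable $s'$. The sides of its rectangles are defined by fixed formulas in $(\fA,a_i)$ and $(\fB,b_j)$. By (S$_{m-1}$) and (F1), the $h$-types of $a_i$ and $b_j$ determine whether it satisfies $\varphi$. So all entries agree, contradicting~\eqref{eq:block}.

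\emph{Case 2: the rows or the columns are chains.} Using the symmetries, assume $v_{i1}\prec\cdots\prec v_{i6}$ for all $i$. For $j<j'$, let $U(i,j,j')$ be the subtree at $v_{ij}$ without the strict descendants of $v_{ij'}$, and mark its leaf~$v_{ij'}$.

We can arrange that $U(i,j,j')$ and $U(i',j,j')$ are disjoint for $i<i'$. This is clear if the columns are antichains. Otherwise, order the rows so that $v_{1j}\prec\cdots\prec v_{6j}$. Then $v_{ij'}$ and $v_{i'j}$ are distinct ancestors of $v_{i'j'}$, hence comparable. After transposing if necessary, we have $v_{ij'}\prec v_{i'j}$, which gives disjointness.

Now let $i,j\in\{3,4\}$. The tree~$U(i,j,5)$ is disjoint from $U(i,1,2)$ and from $U(5,j,5)$. Each of these trees consists of two intervals, namely its nodes up to the marked leaf and its nodes after it. Applying Lemma~\ref{lem:drop} to both intervals shows that $U(i,j,5)$ has weight at most $m-1$. As in Case~1, its $k$-type is then determined by the $h$-types of $a_i$ and $(b_j,b_5)$. So $U(i,3,5)$ and $U(i,4,5)$ have the same $k$-type. Substitute the subtree at $v_{i5}$ for their marked leaves. By (F2), the entries at $v_{i3}$ and $v_{i4}$ agree, again contradicting~\eqref{eq:block}.
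\end{proof}

This completes the proof of Proposition~\ref{prop:rank}.

\section{Trees of Finite Words and Their Branches}\label{sec:trees}

A \emph{word tree} is a tree whose nodes are finite words over an alphabet~$\Gamma$, with no node shorter than its parent. In a regular family of word trees, the parameters are still infinite words.

Cutting padded words at position~$n$ identifies them with pairs of a prefix and a suffix. If a relation is accepted by an automaton with $s$ states, then for each value of the parameter it has rank at most $s$ at each cut.

Conversely, a set of bounded rank at all cuts can be described by one infinite word, as in~\cite{KRSZ12}. An \emph{$N$-advice} is a word~$\alpha$ whose $n$-th letter consists of a set~$F_n\subseteq\{1,\ldots,N\}$ and a map $\delta_n\colon\{1,\ldots,N\}\times\Gamma\to\{1,\ldots,N\}$. A finite word of length~$n$ belongs to $L(\alpha)$ if reading it from state~$1$ with $\delta_0,\ldots,\delta_{n-1}$ leads into $F_n$. The relation~$v\in L(\alpha)$ is regular. If $Y\subseteq\Gamma^*$ has rank at most $r$ at every cut, then the words of any one length induce at most $2^r$ residuals of $Y$. Numbering these residuals gives a $2^r$-advice with $L(\alpha)=Y$.

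\begin{prop}\label{prop:wordtrees}
Every regular family of word trees is evaluable.
\end{prop}

\begin{proof}
We show by induction on $\mu$-calculus formulas~$\theta$, for all families at once, that $v\in\sem\theta$ is regular in $(z,v)$. Free variables are treated as predicates of the family. Only $\mu Y.\theta$ needs an argument. There is an $s$ such that every tree of the family is an $s$-product tree at every cut. By Proposition~\ref{prop:rank}, the fixed point is $L(\alpha)$ for some $N$-advice~$\alpha$, with $N$ computable and independent of $z$. Hence it is the intersection of all node sets~$Y=L(\alpha)$ with $\sem\theta\subseteq Y$, where $\alpha$ ranges over $N$-advices. This is regular by the induction hypothesis for the family with parameter~$(z,\alpha)$. Now apply (F3).
\end{proof}

In our application, the elements of an uncountable forest are attached to branches of a word tree. The nodes on the branch of an element need not be prefixes of that element. Still, regular properties of elements can be read off labels along the branch.

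\begin{lem}\label{lem:branches}
Let $(T_z)$ be a regular family of word trees and $(L_z)$ a regular family of sets. Suppose that each $x\in L_z$ is assigned an infinite branch~$\beta_z(x)$ of $T_z$, and that $v\in\beta_z(x)$ is regular in $(z,x,v)$. Then one can compute regular node predicates and an MSO formula that, using them, defines the set of branches $\{\beta_z(x)\mid x\in L_z\}$ in every $T_z$.
\end{lem}

\begin{proof}
The sets~$\beta_z(x)$ have uniformly bounded rank at all cuts. So, for a computable $N$, each is $L(\alpha)$ for some $N$-advice~$\alpha$. Take a deterministic parity automaton that accepts $(z,\alpha)$ if and only if $L(\alpha)=\beta_z(x)$ for some $x\in L_z$. It accepts if the largest priority seen infinitely often is even.

Fix $z$ and an infinite branch~$\beta$. Let $H_p(\beta)$ state that the run on every $\alpha$ with $L(\alpha)=\beta$ sees priorities above $p$ infinitely often. If $p$ is least such that $H_p(\beta)$ fails, then $p$ is the largest recurring priority for one of these $\alpha$. Moreover, either all these $\alpha$ are accepted or none is. Hence $\beta$ belongs to the desired set if and only if such a least $p$ exists and is even. It remains to define $H_p$.

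We use breakpoints, as in~\cite{MH84}. Put $n_0=0$. Let $n_{i+1}$ be the least $m>n_i$ such that, for every $\alpha$ with $L(\alpha)\cap\Gamma^{\le m}=\beta\cap\Gamma^{\le m}$, the run sees a priority above $p$ at a position in $(n_i,m]$. If all $n_i$ exist, then $H_p(\beta)$ holds. If $n_i$ exists but $n_{i+1}$ does not, then the advices violating the condition for $m=n_i+1,n_i+2,\ldots$ form a decreasing sequence of nonempty closed sets. By compactness, they have a common element, and it refutes $H_p(\beta)$.

For a node~$v$ on $\beta$, the words of $\beta$ shorter than $v$ are ancestors of $v$. So the breakpoints below $|v|$ depend only on $z$ and $v$. Their definition uses only quantifiers over words, positions, and sets of positions, and is therefore regular. Mark $v$ if a breakpoint~$m$ satisfies $|u|\le m<|v|$, where $u$ is the parent of $v$. This is a regular predicate, and $H_p(\beta)$ holds if and only if $\beta$ has infinitely many marked nodes.
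\end{proof}

\section{The Monadic Theory of Regular Forests}\label{sec:forests}

We now turn to arbitrary forests of infinite words.

\begin{thm}\label{thm:main}
Let $(M_z)$ be a regular family of forests and $\varphi$ an MSO sentence. One can compute B\"uchi automata accepting
\begin{enumerate}
\item the set of $z$ such that $M_z$ satisfies $\varphi$ in the countable semantics, and
\item the set of $z$ such that $M_z$ is narrow and satisfies $\varphi$ in the full semantics.
\end{enumerate}
\end{thm}

We first show how to evaluate a forest from its $\equiv_D$-classes, for suitable countable sets~$D$. Then we bound the number of times that this has to be repeated.

\subsection{Cutting along a Countable Set}
Let $Z$ be a class of $\equiv_F$ in a forest~$M$. Its \emph{spine}~$\spine(Z)$ is the set of its elements that have a descendant outside $Z$. For distinct classes, write $Z\lhd Z'$ if an element of $Z$ is an ancestor of an element of $Z'$.

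\begin{lem}\label{lem:classes}
Let $F\subseteq M$ and let $Z$ be a class of $\equiv_F$.
\begin{enumerate}
\item $Z$ is closed under $\approx$. If it meets $F$, then it is a single $\approx$-class.
\item All elements of $Z$ have the same ancestors outside $Z$.
\item All elements of $\spine(Z)$ have the same descendants outside $Z$.
\item If $F$ is finite and $d\in M$, then $Z$ contains at most 32 classes of $\equiv_{F\cup\{d\}}$.
\end{enumerate}
\end{lem}

\begin{proof}
Cones are closed under descendants, and $\Sub(p)\setminus\Bel(p,p)$ is the $\approx$-class of $p$. This gives~(1).

Let $U$ be a cone with parameters $p$ and $q$, where $q=p$ for $\Sub(p)$. We use two observations.
\begin{itemize}
\item[(a)] Every $s\in\ca(p,q)$ is an ancestor of every $x\in U$. This is clear for $\Sub$ and $\Bel$. For $\Dir$, the witness~$r$ of $x$ is comparable with $s$, and $r\not\preceq q$ forces $s\prec r$.
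\item[(b)] If $s\notin U$ has a descendant~$x\in U$, then $s\in\ca(p,q)$. For $\Sub$, the elements $s$ and $p$ are comparable, so $s\prec p$. For $\Bel$, some $r\in\ca(p,q)$ has $r\not\prec s$, and as $r\prec x$ we get $s\preceq r$. For $\Dir$, the witness~$r$ of $x$ satisfies $s\prec r\preceq p$, and $s\not\preceq q$ would put $s$ into $U$.
\end{itemize}

For~(2), let $s\notin Z$ be an ancestor of $x\in Z$. Some cone over $F$ separates them, so it contains $Z$ but not $s$. Apply (b) and then (a).

For~(3), let $s,t\in\spine(Z)$ and $s\preceq x\notin Z$. Some cone with parameters $p,q\in F$ contains $x$ but not $s$, so $s\in\ca(p,q)$ by (b). In the same way, $t\preceq p'$ for some $p'\in F$. If $t\not\preceq p$, then $t\in\Dir(p',p)$, whereas $s\notin\Dir(p',p)$. Thus $t\preceq p$, and likewise $t\preceq q$. Now (a) gives $t\preceq x$.

For~(4), we show that at most five cones are new. This is clear for empty $F$. Otherwise, choose $p_0\in F$ with $\ca(d,p_0)$ maximal. Note that $\Bel(p,q)$ depends only on $\ca(p,q)$, and $\Dir(p,q)$ only on $p$ and $\ca(p,q)$. Also, if $p$ and $p'$ have a common ancestor that is not an ancestor of $q$, then $\ca(p,q)=\ca(p',q)$ and $\Dir(p,q)=\Dir(p',q)$.

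Let $p\in F$. If $\ca(d,p)\subsetneq\ca(d,p_0)$, then $\Bel(d,p)$, $\Dir(d,p)$, and $\Dir(p,d)$ do not change when $d$ is replaced by $p_0$. If $\ca(d,p)=\ca(d,p_0)$, then $\Bel(d,p)=\Bel(d,p_0)$ and $\Dir(d,p)=\Dir(d,p_0)$. In this case $\ca(p,d)\subseteq\ca(p,p_0)$, and $\Dir(p,d)$ is $\Dir(p,p_0)$ if the two sets are equal and $\Dir(p_0,d)$ if not. So only $\Sub(d)$, $\Bel(d,d)$, $\Bel(d,p_0)$, $\Dir(d,p_0)$, and $\Dir(p_0,d)$ can be new.
\end{proof}

By (2) and (3), $M$ is the sum of its $\equiv_F$-classes with respect to $\lhd$ and the union of the spines. Restricting to any $C\subseteq M$ shows that $C$ is the sum of the nonempty sets~$Z\cap C$.

For a finite tuple~$\bar t$ of words, let $D(\bar t)$ be the countable set of elements of $M_z$ that are ultimately equal to some $t_i$.

\begin{lem}\label{lem:step}
Let $(M_z)$ be a regular family of forests whose parameter includes a nonempty tuple~$\bar t$, and let $(C_z)$ be a regular family of nonempty subsets. Use the countable semantics, or assume that all $M_z$ are narrow and use the full semantics. Let $S_z$ be the union of the spines of the $\equiv_{D(\bar t)}$-classes of $M_z$, and let $Z(y)$ be the class of $y$.

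If the family of forests $Z(y)\cap C_z$, indexed by $(z,y)$ with $y\in C_z$ and expanded by the predicate~$S_z$, is evaluable, then so is $(C_z)$.
\end{lem}

\begin{proof}
We interpret the index structure of the sum in a word tree.

\emph{The tree.} A \emph{name} of length~$n$ is a pair~$(u,i)$ with $|u|=n$. It denotes the word that starts with $u$ and continues like $t_i$. Order the names by length and then lexicographically. Let $F_\nu$ be the finite set of elements of $M_z$ denoted by a name before $\nu$. The nodes of $T_z$ are the pairs~$(\nu,V)$, where $V$ is a class of $\equiv_{F_\nu}$. The children of $(\nu,V)$ are given by the next name and its classes inside $V$. By Lemma~\ref{lem:classes}(4), there are between 1 and 32 of them.

To encode nodes as finite words, fix B\"uchi automata for membership in the three kinds of cones. If $\nu$ has length~$n$, then each element of $F_\nu$ agrees with some $t_i$ from position~$n$ on. For $x\in M_z$, let $e$ list, for all $i$ and $j$, the states from which these automata accept the suffix of $(z,x,t_i,t_j)$ starting at $n$. Then $e$ and the prefix of $x$ of length~$n$ determine the $\equiv_{F_\nu}$-class of $x$. Write $\nu$, this prefix, and $e$ as one word of length~$n+1$. Represent $(\nu,V)$ by the lexicographically least such word with $x\in V$.

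Membership of $x$ in the class of a node is regular. Hence so are the node set, the ancestor order, the lexicographic numbering of siblings, and the depth-first order. Thus $(T_z)$ is a regular family of word trees.

\emph{The indices.} The nodes whose class contains $y$ form a branch~$\beta_z(y)$. Two elements have the same branch if and only if they are $\equiv_{D(\bar t)}$-equivalent. So the index set is $\{\beta_z(y)\mid y\in C_z\}$. Given a sentence, take $\psi_1,\ldots,\psi_n$ and $\varphi^*$ from Lemma~\ref{lem:sum}. By assumption, each predicate~$Q_j$ consists of the branches of a regular set of elements. The same is true of the index set, and of the set of classes with nonempty spine. By Lemma~\ref{lem:branches}, all these sets are MSO-definable after adding regular predicates to $T_z$.

\emph{The relation~$\lhd$.} We identify nodes with their classes. Suppose that the branches of $Z\ne Z'$ first differ at the siblings $V$ and $V'$. By the sum property for the level of $V$, we have $Z\lhd Z'$ if and only if $V\lhd V'$ and $Z$ meets $\spine(V)$. The first condition can be stored in regular predicates at the parent.

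We claim that $Z$ meets $\spine(V)$ if and only if $\spine(Z)\neq\emptyset$ and every node~$W$ after $V$ on the branch of $Z$ satisfies $\spine(W)\subseteq\spine(W^-)$, where $W^-$ is its parent. Suppose that $x\in Z$ has a descendant~$y\notin V$. Then $x\in\spine(Z)$, and by Lemma~\ref{lem:classes}(3) all elements of $\spine(W)$ are ancestors of $y\notin W^-$. Conversely, an element of $\spine(Z)$ lies in $\spine(W)$ for all sufficiently late $W$ on the branch, and the inclusions carry it back to $\spine(V)$. The inclusion is a regular predicate of $W$, so $\lhd$ is MSO-definable.

\emph{Set quantifiers.} These range over countable sets of indices, either by the choice of semantics or because narrowness makes the index set countable. By Lemma~\ref{lem:code}, $\varphi^*$ thus translates into an MSO sentence about the expanded $T_z$. Proposition~\ref{prop:wordtrees} finishes the proof.
\end{proof}

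\subsection{The Number of Rounds}
A bounded number of tails suffices to approximate all words of a regular set.

\begin{lem}\label{lem:tails}
Let a regular family of sets be given by a B\"uchi automaton with $r$ states. For each set~$C$ in the family, there are words $t_1,\ldots,t_r$ such that every $x\in C$ is a limit of the words in $C$ that are ultimately equal to some $t_i$.
\end{lem}

\begin{proof}
Fix the parameter. Take a maximal collection of accepting runs, any two of which are in the same state at only finitely many positions. It has at most $r$ members. Let the $t_i$ include their inputs. An accepting run on $x$ meets one of these runs infinitely often. Switching to that run at a late meeting point gives a word in $C$ that shares a long prefix with $x$.
\end{proof}

The next lemma is the reason why cutting terminates: a regular preorder cannot rank many approximations of one word by their tails alone. For sets, we write $E<E'$ if $u<u'$ for all $u\in E$ and $u'\in E'$.

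\begin{lem}\label{lem:preorder}
For a regular family of total preorders on the set of all words, one can compute $c$ with the following property. No preorder of the family admits a word~$x$ and sets $E_1<\cdots<E_c$ such that each $E_k$ has $x$ as a limit and consists of pairwise ultimately equal words.
\end{lem}

\begin{proof}
Fix a parameter and a B\"uchi automaton for the family. The \emph{profile} of $(u,v)$ on a finite interval records, for both inputs $(u,v)$ and $(v,u)$, between which states the automaton can move on that interval, and whether it can do so through an accepting state. Profiles form a finite semigroup. The sequence of profiles along any partition of $\mathbb N$ into finite intervals determines how $u$ and $v$ compare.

Suppose that such $x$ and $E_k$ exist, and pick $t_k\in E_k$. Choose positions $0<n_0<n_1<\cdots$ and words $u_{k,i}\in E_k$ that agree with $x$ before $n_i$ and with $t_k$ from $n_{i+1}$ on. Colour $i<j$ by the profile of $(x,x)$ on $[0,n_i)$ and by the profiles on $[n_i,n_j)$ of all pairs from the list $x,t_1,\ldots,t_c,u_{1,i},\ldots,u_{c,i}$. By Ramsey's theorem, we may assume that this colour is constant. Call $[n_i,n_{i+1})$ \emph{segment~$i$}. The profile of $(t_k,x)$ on a segment is idempotent.

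If $c$ exceeds a computable bound, the finite Ramsey theorem gives three indices, which we rename to $1<2<3$, such that on each segment~$i$
\begin{itemize}
\item the profiles of $(u_{k,i},x)$ and of $(t_k,x)$ do not depend on $k$, and
\item for $k\ne l$, those of $(t_k,u_{l,i})$ and of $(t_k,t_l)$ depend only on the sign of $k-l$.
\end{itemize}
For $\sigma\in\{1,2,3\}^\omega$, let $w(i,\sigma)$ agree with $x$ before segment~$i$, with $u_{\sigma_i,i}$ on segment~$i$, and with $t_{\sigma_j}$ on each segment~$j>i$.

Let $i+2\le i'$, and let $\sigma$ and $\sigma'$ differ everywhere. Cut the pair $(w(i,\sigma),w(i',\sigma'))$ at $n_i,n_{i+1},n_{i'},n_{i'+1},n_{i'+2},\ldots$. The first three profiles are always the same. The others are determined by the sequence~$\tau$ of the signs of $\sigma_j-\sigma'_j$ for $j\ge i'$. Hence the outcome of the comparison is a function $G(\tau)\in\{<,\approx,>\}$ of $\tau$ alone. If $\sigma$ is constantly $k$, then $w(i,\sigma)=u_{k,i}\in E_k$. So $G(-^\omega)$ is $<$ and $G(+^\omega)$ is $>$.

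Let $\sigma'=(31)^\omega$. At each position, give the smaller of the two unused values to $\sigma$ and the larger to $\sigma''$. Put $w=w(0,\sigma)$, $w'=w(3,\sigma')$, and $w''=w(6,\sigma'')$. Both $(w,w')$ and $(w',w'')$ have the sign sequence $\tau=({+}{-})^\omega$. By transitivity, $(w,w'')$ has the outcome~$G(\tau)$ as well, so $G(\tau)=G(-^\omega)$. Exchanging $\sigma$ and $\sigma''$ leaves the first two sign sequences unchanged and gives $G(\tau)=G(+^\omega)$, a contradiction.
\end{proof}

Fix a regular family~$(M_z)$ of forests. Let $C(x,\bar t)$ be the component of $x$ in its $\equiv_{D(\bar t)}$-class. For each length of $\bar t$, these sets form a regular family, and they shrink when $\bar t$ is extended. We define by induction when a tuple is \emph{$k$-admissible} for $x\in M_z$. All such tuples have the same length.
\begin{itemize}
\item The empty tuple is $0$-admissible.
\item Let $r_k\geq1$ be the size of an automaton for the sets~$C(x,\bar t)$, for tuples of the length used at stage~$k$. A tuple~$\bar t\bar t'$ is $(k+1)$-admissible for $x$ if $\bar t$ is $k$-admissible for $x$, $\bar t'$ has length~$r_k$, and every element of $C(x,\bar t)$ is a limit of $C(x,\bar t)\cap D(\bar t')$.
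\end{itemize}
Admissibility is regular, and by Lemma~\ref{lem:tails} every admissible tuple can be extended. If $\bar t\bar t'$ is $(k+1)$-admissible for $x$, then it is so for all $y\in C(x,\bar t)$, because $x$ and $y$ have the same component at all stages up to $k$.

\begin{lem}\label{lem:depth}
One can compute $d$ such that, whenever $\bar t$ is $d$-admissible for $x$, all elements of $C(x,\bar t)$ are $\approx$-equivalent.
\end{lem}

\begin{proof}
For $a,u\in M_z$, let $\sa(a,u)=\{r\in\ca(a,u)\mid r\prec u\}$. Define a total preorder~$\le_a$ by comparing the pairs $(\ca(a,u),\sa(a,u))$ lexicographically with respect to inclusion. Words outside $M_z$ form a least class. These preorders are a regular family with parameter~$(z,a)$. Take $c$ from Lemma~\ref{lem:preorder}. Choose $d$ such that every two-colouring of the pairs from $d$ indices has a homogeneous set of size~$c+1$.

Let $D_0\subseteq\cdots\subseteq D_d$ be the countable sets given by the stages of $\bar t$. Let $Z_k$ be the $\equiv_{D_k}$-class of $x$, and $C_k$ the component of $x$ in $Z_k$. If $x$ is a limit of a finite union, then it is a limit of one of its members. So, for each $k<d$, there is a set $E_k\subseteq C_k\cap D_{k+1}$ of pairwise ultimately equal words with limit~$x$. For the same reason, we may assume for each $l$ that either all or none of the elements of $E_k$ have an ancestor in $C_l$.

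If $E_k$ meets $Z_l$ for some $l>k$, we are done by Lemma~\ref{lem:classes}(1). Assume that this never happens. Colour $k<l<d$ according to whether the elements of $E_k$ have an ancestor in $C_l$, and restrict attention to $c+1$ homogeneous indices.

Suppose first that they have no such ancestor. Let $k<l$, $u\in E_k$, and $v\in E_l$. Then $x$ and $v$ have a common ancestor in $C_l$, which is not an ancestor of $u$. So $\ca(x,u)\subsetneq\ca(x,v)$. Thus $E_k<_xE_l$, contradicting the choice of $c$.

Suppose now that they do have such an ancestor. Let $k_0$ be the least index and fix $a\in E_{k_0}$. Let $k_0<k<l$, $u\in E_k$, and $v\in E_l$. Both $a$ and $u$ lie outside $Z_l$ and have ancestors in it. By Lemma~\ref{lem:classes}, they are strict descendants of all elements of the nonempty set~$\spine(Z_l)$. Any $r\in\ca(a,v)$ either lies in this spine, or lies outside $Z_l$ and is an ancestor of all of $Z_l$. Hence
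\[
\ca(a,v)\subseteq\sa(a,u)\subseteq\ca(a,u).
\]
Moreover, $\Bel(a,u)$ is a cone over $D_l$ that misses $\spine(Z_l)$, so it misses $v$. This means $\sa(a,v)\ne\ca(a,u)$. Consequently, if $\ca(a,v)=\ca(a,u)$, then $\sa(a,v)\subsetneq\sa(a,u)$. So $v<_au$ in either case. Thus $E_l<_aE_k$ for all $k_0<k<l$, which again contradicts the choice of $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with the countable semantics. By downward induction on $k\le d$, we show that the family of forests~$C(x,\bar t)$, indexed by the $(z,x,\bar t)$ such that $\bar t$ is $k$-admissible for $x$, is evaluable. We prove this for every expansion by regular unary predicates, which may have additional parameters.

For $k=d$, use Lemma~\ref{lem:depth} and Lemma~\ref{lem:flat}(1). For $k<d$, add a parameter~$\bar t'$ such that $\bar t\bar t'$ is $(k+1)$-admissible for $x$, and put $C=C(x,\bar t)$. Let $Z$ be a class of $\equiv_{D(\bar t\bar t')}$ that meets $C$. As $Z$ lies in the $\equiv_{D(\bar t)}$-class of $x$, each of its components is contained in $C$ or disjoint from it. So the components of $Z\cap C$ are the sets $C(y,\bar t\bar t')$ with $y\in Z\cap C$, and $\bar t\bar t'$ is $(k+1)$-admissible for these $y$.

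By the induction hypothesis, these components, expanded by the spine predicate, are evaluable. By Lemma~\ref{lem:flat}(2), so are the forests~$Z\cap C$, and by Lemma~\ref{lem:step}, so are the forests~$C$. A suitable $\bar t'$ always exists and does not affect $C$, so we can project it away. This completes the induction.

For $k=0$, the sets~$C(x,\bar t)$ are the components of $M_z$. One more application of Lemma~\ref{lem:flat}(2) proves the first claim.

Applied to~\eqref{eq:narrow}, the first claim shows that the set of $z$ with narrow $M_z$ is regular. Restrict the family to this set and repeat the induction in the full semantics. This proves the second claim.
\end{proof}

\section{The Decidability of Model-Checking}\label{sec:mc}

\begin{thm}\label{thm:mc}
Model-checking for $\sofor$ is decidable. More precisely, given a finite transition system and a formula of the fragment, one can compute a B\"uchi automaton for the satisfying assignments to its free trace variables.
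\end{thm}

\begin{proof}
We use induction on the formula. Quantifier-free formulas define regular relations. Boolean connectives and trace quantifiers preserve regularity, since $X_a$ and $X_d$ are regular. In a block, the formulas $\delta$, $\rho$, and $\chi_i$ define a regular family by the induction hypothesis. Being a forest is a first-order condition, so we can restrict this family to its forests and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{cor}
Finite-state satisfiability for $\sofor$ is $\Sigma^0_1$-complete.
\end{cor}

\begin{proof}
For the upper bound, enumerate the finite systems and model-check each. The lower bound is inherited from $\hyltl$, see~\cite[Table~1]{FRZ26}.
\end{proof}

\begin{rem}
The fragment also covers least fixed points over a definable forest, even uncountable ones. Let $X$ be the least set that contains a definable set of seeds and is closed under a rule ``if $x_1,\ldots,x_n\in X$ and $\theta(x_1,\ldots,x_n,x)$, then $x\in X$'', where $\theta$ is an MSO formula over the forest in the countable semantics. As with the witness trees of~\cite{FRZ26}, each member of $X$ has a finite derivation. So $x\in X$ if and only if there is a finite $Y$ such that $x$ lies in every subset of $Y$ that contains the seeds in $Y$ and is closed under the rule within $Y$. This is a block with parameter~$x$. Hence one can compute an automaton for $X$ exactly, even if the fixed point iteration never stabilizes.
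\end{rem}

\subsection{Arbitrary Sets}
Blocks with full semantics were required to use narrow forests. No further regular forest can be admitted.

\begin{thm}\label{thm:full}
In the full semantics, the MSO theory (with $\Fin$ and $\Cnt$) of a regular forest is decidable if and only if the forest is narrow. It is decidable whether a given regular forest is narrow.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:main}, only undecidability for a forest~$M$ that is not narrow remains. Gurevich and Shelah~\cite{GS82} proved in ZFC that the monadic theory of the Cantor space, with quantifiers over all subsets and the closure operator, is undecidable. We reduce from this theory.

For countable $D\subseteq M$, map each element to the set of cones over $D$ that contain it. The target is a countable power of $\{0,1\}$. Any set~$Y$ of pairwise $\equiv_D$-inequivalent elements thereby becomes a zero-dimensional separable metrizable space. Its closure operator is definable: $y$ is in the closure of $X\subseteq Y$ if, for each finite $F\subseteq D$, some $x\in X$ satisfies $x\equiv_Fy$. By Brouwer's theorem~\cite[Theorem~7.4]{Kec95}, $Y$ is a Cantor space if and only if it is nonempty, has no isolated point, and each of its infinite subsets has an accumulation point in $Y$. So an MSO formula~$\kappa(D,Y)$ states that $D$ is countable and $Y$ is such a Cantor space.

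As $M$ is not narrow, the map has an uncountable image for some $D$. Regular relations are Borel, so this image is analytic. It therefore contains a Cantor space~\cite[Theorem~29.1]{Kec95}. Choosing one preimage for each of its points gives a $Y$ with $\kappa(D,Y)$. Hence a sentence holds in the Cantor space if and only if $M$ satisfies its relativization to some $D$ and $Y$ with $\kappa(D,Y)$.
\end{proof}

\subsection{Graphs with a Forbidden Subgraph}
Finally, we consider symmetric comparisons, given by simple graphs. A graph is \emph{$H$-free} if it has no induced copy of $H$. Let $P_4$ be the path with four vertices. With one forbidden subgraph, every decidable case reduces to forests.

\begin{thm}\label{thm:graphs}
Let $H$ be a finite graph. It is decidable whether a given regular $H$-free graph satisfies a given MSO sentence in the countable semantics if and only if $H$ is an induced subgraph of $P_4$. In that case, all regular families of $H$-free graphs with unary predicates are evaluable in this semantics.
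\end{thm}

\begin{proof}
For the positive part, let $G$ be $P_4$-free. For $x\ne y$, obtain $m(x,y)$ from $\{x,y\}$ by repeatedly adding all vertices that are adjacent to some, but not all, of the vertices collected so far.

If $G$ is finite, its vertices are the leaves of a cotree~\cite{CLS81}. The inner nodes of a cotree have at least two children and are alternately joins and unions, and two leaves are adjacent if their lowest common ancestor is a join. Let $A\ni x$ and $B\ni y$ be the leaf sets of the respective children of this ancestor. Then $m(x,y)=A\cup B$, and two rounds suffice. Indeed, no outside vertex distinguishes two members of $A\cup B$. The first round adds the leaves of $A$ that branch off from $x$ at the root of $A$, the second adds the rest of $A$, and likewise for $B$. Membership in $m(x,y)$ always has a finite witness, so two rounds suffice in infinite $G$ as well. Thus $w\in m(x,y)$ is an existential first-order formula.

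Put $N(x,x)=\{x\}$ and $N(x,y)=m(x,y)\cup\{w\neq x\mid y\notin m(x,w)\}$ for $x\ne y$. In finite $G$, this is the leaf set of the lowest common ancestor of $x$ and $y$. Hence:
\begin{itemize}
\item any two of these sets are nested or disjoint;
\item if $x,y\in N(x',y')$, then $N(x,y)\subseteq N(x',y')$;
\item if in addition $x',y'\in N(x,y)$, then $xy$ is an edge if and only if $x'y'$ is.
\end{itemize}
A violation in infinite $G$ would involve finitely many vertices. It would persist in a finite induced subgraph that also contains witnesses for all true instances of $m$ among them. So these properties hold in general.

The pairs~$(x,y)$, preordered by reverse inclusion of the sets~$N(x,y)$, therefore form a forest that is first-order definable in $G$. Mark the diagonal pairs and the edges, and copy the unary predicates of $G$ to the diagonal. Vertices $x$ and $y$ are adjacent if and only if the lowest common ancestors of $(x,x)$ and $(y,y)$ are marked as edges. So sentences about $G$ translate into sentences about this forest, and Theorem~\ref{thm:main} applies.

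For the negative part, suppose that both $H$ and its complement are acyclic. Counting edges shows that $H$ has at most four vertices, and inspection shows that it is an induced subgraph of $P_4$. So, for every other $H$, all acyclic graphs are $H$-free or all their complements are.

Take the configurations of a deterministic Turing machine, each paired with a unary step counter, and join each pair to its successor. This graph is regular and countable. It is acyclic, because successors are unique and increase the counter. The initial configuration is connected to a halting one if and only if the machine halts. This is an MSO property of the graph, and also of its complement.
\end{proof}

The last paragraph also shows why Theorem~\ref{thm:main} needs the ancestor order to be regular. A regular parent relation is not enough.

\section{Related Work}\label{sec:rel}

Beutner et al.~\cite{BFFM23} gave an incomplete algorithm that approximates fixed points. They also observed decidability for a few quantifier prefixes without alternation of set quantifiers. Finkbeiner, Frenkel, and Rohde~\cite{FFR26} studied tree-shaped and acyclic systems. There, decidability comes from the system having finitely many traces. Our forest condition concerns the formula, and the system may have uncountably many traces.

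The closest result on automatic structures is due to Colcombet, Lhote, and Ohlmann~\cite{CLO26}. They proved that preimages of regular languages under string-to-string MSO set interpretations are regular, and deduced B\'ar\'any's conjecture that automatic $\omega$-words have decidable MSO theories. They mention infinite words and trees as natural extensions. Both results are instances of Theorem~\ref{thm:main}, for finite linear orders and for orders of type~$\omega$. Their proof bounds a measure of intervals at a cut, and our weight is akin to it. Viewing an automatic structure as a product at a cut goes back at least to Delhomm\'e~\cite{Del04}. The treatment of uncountable forests in Lemma~\ref{lem:branches} and Section~\ref{sec:forests} has no counterpart in that setting.

On general $\omega$-automatic structures, cardinality quantifiers preserve regularity~\cite{KL08,KRB08}. The splicing of words along a Ramsey factorization in Lemma~\ref{lem:preorder} is a technique from this work. Other second-order conditions quickly cause trouble. In an $\omega$-automatic partial order, the elements that start an infinite ascending chain need not form a regular set~\cite{GQ27}, whereas in forests they do by Theorem~\ref{thm:main}. Cuvelier and Morvan~\cite{CM26} showed that homomorphism problems on automatic structures are decidable only for targets with finite duality.

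For the prefix order on finite and infinite words, Rabin~\cite{Rab69} proved decidability with quantification over $F_\sigma$ sets. Manthe~\cite{Man27} recently proved undecidability with Borel sets. Since this order is a regular forest, ``countable'' cannot be replaced by ``Borel'' in our main theorem.

\section{Conclusion}\label{sec:conc}

Quantification over countable sets of traces can be eliminated by automata whenever the traces are compared by a definable forest. This gives a fragment of $\so$ with unrestricted alternation and decidable model-checking. Quantification over arbitrary sets, with tests for finiteness and countability, is decidable for exactly the narrow regular forests.

The fragment does not cover common knowledge among agents with incomparable observations, for which model-checking is undecidable~\cite{MS99}. Its satisfiability problem is undecidable, as it contains $\hyltl$. We have not determined the exact complexity of its model-checking problem. We also leave open whether Theorem~\ref{thm:graphs} extends to a classification for any finite set of forbidden subgraphs.

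\end{document}
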